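# A Graphical Trichotomy for Causal Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability table is compatible with a causal diagram if some model on the diagram generates it. With hidden variables, compatibility is known to be decidable, and to be NP-hard for some diagrams. We determine its complexity for every fixed diagram in which no directed path joins two variables of one confounded component. This class includes all two-layer networks with independent hidden causes. Two graphical patterns decide whether the problem is in P, is NP-complete, or is complete for the existential theory of the reals ($\exists\mathbb R$). The same patterns classify every diagram when the data come from an experiment that records and then overwrites each variable. We also classify all diagrams on three observed variables. In particular, compatibility and exact maximum likelihood are $\exists\mathbb R$-complete for the triangle, bilocal and unrelated-confounding diagrams, with no restriction on the hidden variables or the mechanisms.

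## 1 Introduction

Every conclusion drawn from a causal diagram rests on an earlier question: could the diagram have produced the data at all? This is the *causal compatibility problem* (Navascués and Wolfe, 2020). Causal discovery asks it of each candidate diagram, and it is the feasibility question behind every program that bounds a causal effect.

Without confounding, a factorization answers it. When each variable has one hidden parent, it is a linear program over response functions (Balke and Pearl, 1994; Sachs et al., 2026). That case is already NP-complete for the two-party Bell diagram (Pitowsky, 1991; Avis et al., 2005).

When independent hidden variables overlap, the compatible tables form a semialgebraic set (Rosset et al., 2018). The available methods include polynomial programming (Duarte et al., 2024), hierarchies of relaxations (Navascués and Wolfe, 2020) and combinatorial searches (Fraser, 2020). These results leave open whether the nonlinearity is essential. To our knowledge, the complexity was undetermined even for the standard test cases: the triangle, the bilocal diagram and unrelated confounding.

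Call a diagram *lateral* if no directed path joins two variables of one confounded component. We show the following.

> *For every fixed lateral diagram, compatibility is in P, NP-complete or $\exists\mathbb R$-complete, and the case is determined by comparing parent sets in the diagram.*

This extends the known hardness of the Bell diagram to a full classification. It also identifies the limit of linear methods. Unless $\mathrm{NP}=\exists\mathbb R$, compatibility with a lateral diagram has short certificates exactly when the diagram is equivalent to one with a single hidden parent per variable.

All three cases occur on three observed variables, where we classify every diagram, lateral or not. Each $\leftrightarrow$ below denotes a separate hidden cause.

| Diagram | Arrows | Compatibility |
|---|---|---|
| Instrument | $a\to b\to c,\ b\leftrightarrow c$ | NP-complete |
| Unrelated confounding | $a\leftarrow b\to c,\ a\leftrightarrow b\leftrightarrow c$ | $\exists\mathbb R$-complete |
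| Triangle | $a\leftrightarrow b\leftrightarrow c\leftrightarrow a$ | $\exists\mathbb R$-complete |
| Not equivalent to one of these | | in P |

## 2 Background

### 2.1 Discrete causal models

A *diagram* $\mathcal G$ is a directed acyclic graph whose vertices are observed or hidden. We write $\mathrm{ch}(w)$ for the children of $w$. The word *parent* covers both hidden and observed parents.

We use the standard normal form (Evans, 2016). Hidden variables have no parents, and every observed variable has a hidden parent, possibly a private one. No hidden variable has its children contained in those of another, since it could be stored on that other variable.

A *model* gives the hidden variables independent laws on arbitrary spaces. It makes the value $Y_a$ of each observed variable $a$ a function of its parents, with values in a finite alphabet. A joint law of the observed values is a *table*. Two diagrams are *equivalent* if they generate the same tables for all alphabets.

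**Definition 1 (Confounding).** A set of observed variables is *confounded* if its members have a common hidden parent. The *components* of $\mathcal G$ are the classes of observed variables connected through confounded pairs. The diagram is *lateral* if no directed path joins two distinct variables of one component.

**Example 1.** A *network*, or correlation scenario (Fritz, 2012), has no arrows between observed variables and is therefore lateral. The triangle is the network
$$Y_a=f(U,W),\qquad Y_b=h(U,V),\qquad Y_c=g(V,W),$$
with $U,V,W$ independent. Networks with observed inputs are lateral. So are time-series diagrams in which confounding is contemporaneous and effects are lagged. ∎

### 2.2 The compatibility problem

**Definition 2 (Compatibility).** Fix $\mathcal G$. The input to $\mathrm{Compat}(\mathcal G)$ is an alphabet for each observed variable and a rational table $P$, listed cell by cell. The question is whether some model on $\mathcal G$ generates $P$.

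Throughout, $N$ is the number of cells, and reductions are polynomial-time many-one reductions. The class $\exists\mathbb R$ consists of the problems that reduce to deciding whether a system of polynomial equations and inequalities has a real solution. It contains NP and is believed to be larger. We use the following complete problem.

**Fact (Abrahamsen et al., 2022).** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with every variable in $[1/2,2]$.

## 3 Necessary and sufficient conditions for tractability

This section defines the two patterns, states the classification and records its consequences.

### 3.1 Crossings and knots

**Definition 3 (Shadowing).** A set $S$ of observed variables *shadows* $a$ if every parent of $a$ is a parent of every member of $S$.

Each member of $S$ can then compute $Y_a$.

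**Definition 4 (Crossing).** A *crossing* is a confounded pair of variables, neither of which shadows the other.

**Example 2.** In the Bell diagram $x\to a\leftrightarrow b\leftarrow z$, the pair $\{a,b\}$ is a crossing. The input $x$ reaches only $a$, and $z$ reaches only $b$. ∎

**Definition 5 (Knot).** A *knot* is a triple $(a,S,c)$ such that

1. $S\cup\{a\}$ and $S\cup\{c\}$ are confounded, but $S\cup\{a,c\}$ is not;
2. $S$ shadows neither $a$ nor $c$.

**Example 3.** In the triangle, $(a,\{b\},c)$ is a knot, because $W$ is a parent of $a$ and $c$ but not of $b$. Deleting $W$ removes the knot. ∎

A diagram with a knot has a crossing. Indeed, some $b\in S$ does not shadow $a$. If $a$ shadowed $b$, the common hidden parent of $S\cup\{c\}$ would also be a parent of $a$, contrary to condition 1.

### 3.2 The criterion

**Theorem 1 (Trichotomy).** *Let $\mathcal G$ be a lateral diagram.*

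1. *If $\mathcal G$ has no crossing, then $\mathrm{Compat}(\mathcal G)$ is in P.*
2. *If $\mathcal G$ has a crossing but no knot, then $\mathrm{Compat}(\mathcal G)$ is NP-complete.*
3. *If $\mathcal G$ has a knot, then $\mathrm{Compat}(\mathcal G)$ is $\exists\mathbb R$-complete.*

*The three membership statements hold for all diagrams, lateral or not.*

The proof is in Appendix A. In the absence of a knot, overlapping hidden variables can be separated one at a time (Lemmas 2 and 3). At a knot, two independent hidden variables can be made to multiply unknown real numbers. The difficulty is that the reduction must write down a full table without knowing those numbers. We use secret sharing to build a table that enforces the required products and depends on nothing else (Lemmas 5 and 6).

### 3.3 Experiments, three variables and likelihood

Consider an experiment that records each variable and then overwrites it with an independently randomized value before its children read it (Richardson and Robins, 2013; Ansanelli et al., 2024). Its diagram $\mathcal G^\sharp$ has, for each observed $a$ with children, a new unconfounded observed variable $a^\sharp$ that takes over the arrows out of $a$.

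The diagram $\mathcal G^\sharp$ is always lateral, and it has the same crossings and knots as $\mathcal G$. The alphabets of $a$ and $a^\sharp$ can be made equal by adding symbols of probability zero. Theorem 1 therefore gives the following.

**Corollary 1 (Experiments).** *For every diagram $\mathcal G$, the three cases of Theorem 1 give the complexity of $\mathrm{Compat}(\mathcal G^\sharp)$.*

For observational data on diagrams that are not lateral, the lower bounds need other constructions. Appendix B supplies them for three variables.

**Theorem 2 (Three observed variables).** *Compatibility is $\exists\mathbb R$-complete for the triangle and for unrelated confounding, in the latter case even with binary $b$. It is NP-complete for diagrams equivalent to the instrument. It is in P for every other diagram on three observed variables.*

**Corollary 2 (Maximum likelihood).** *Fix a lateral diagram with a knot, or the unrelated-confounding diagram. Given a list of observations and a rational threshold, it is $\exists\mathbb R$-complete to decide whether some model has likelihood at least that threshold.*

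## 4 Worked examples

### 4.1 Pairwise confounding

Consider the network with one hidden variable for each edge of an undirected graph. A crossing is an edge whose endpoints both have degree at least two. A knot is a path $a-b-c$ in which $a$ and $c$ both have degree at least two.

Compatibility is thus in P for forests of stars. It is NP-complete for the other forests whose trees have diameter at most three. It is $\exists\mathbb R$-complete as soon as the graph contains a cycle or a path on five vertices.

### 4.2 The bilocal diagram

The diagram $x\to a\leftrightarrow b\leftrightarrow c\leftarrow z$ of Branciard et al. (2010) has the knot $(a,\{b\},c)$, so its problem is $\exists\mathbb R$-complete.

Adding $z\to b$ makes $b$ shadow $c$. The knot disappears, the crossing $\{a,b\}$ remains, and the problem becomes NP-complete. Adding $x\to b$ as well puts it in P.

### 4.3 Overlapping windows

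Take variables $1,\dots,n$, with one hidden cause for every three consecutive variables. For $n=4$ there is no crossing.

For $n=5$ the pair $\{2,4\}$ is a crossing, but there is no knot. The ends of a knot would be at distance at least three, so one would be $1$ or $5$. That variable has a single parent and is shadowed by any set confounded with it.

For $n\ge6$ the triple $(2,\{3,4\},5)$ is a knot.

### 4.4 A diagram that is not lateral

The diagram $b\to a\to c$ with $a\leftrightarrow b\leftrightarrow c$ has the knot $(a,\{b\},c)$, yet it generates every table. Store $Y_a$ on the first hidden variable, and a seed for drawing $Y_c$ given $Y_a$ on the second. Then $b$ computes both values and draws its own from the conditional law.

Laterality therefore cannot be dropped from Theorem 1. With experimental data the same diagram is $\exists\mathbb R$-complete, by Corollary 1.

## 5 Conclusion

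We have determined the complexity of causal compatibility for all lateral diagrams, for all diagrams under record-and-overwrite experiments, and for all diagrams on three observed variables.

The results concern exact compatibility, and the hard tables contain zeros. We do not classify the approximate problem or the restriction to strictly positive tables. The observational classification also remains open for diagrams that are not lateral and have four or more observed variables.

## Appendix A. Proofs

### A.1 Finite models

**Lemma 1 (Finite models; cf. Rosset et al., 2018).** *A compatible table has a model in which each hidden variable takes at most $N$ values. Hence $\mathrm{Compat}(\mathcal G)\in\exists\mathbb R$ for every $\mathcal G$.*

*Proof.* The table is the average, over one hidden variable, of the conditional tables given its value. By Carathéodory's theorem it is a convex combination of at most $N$ of them. Replace the law of that variable accordingly, and repeat for the others.

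Now take as unknowns the laws of the hidden variables and a stochastic kernel for each observed variable given its parents. Kernels add no generality, because their random seeds can be stored on hidden parents. For fixed $\mathcal G$, matching the table is a polynomial system of polynomial size. ∎

Whenever we analyse a model below, we take it finite and discard hidden values of probability zero. Every combination of hidden values then produces an outcome in the support of the table.

### A.2 Splitting hidden variables

The equivalence in the next lemma is the splitting rule of Evans (2016).

**Lemma 2 (Splitting).** *Let $u$ be hidden, and partition $\mathrm{ch}(u)$ into nonempty sets $M$ and $S$. Suppose that $u$ is the only hidden parent of each variable in $M$, and that $S$ shadows each variable in $M$.*

*Form $\mathcal G'$ by replacing $u$ with hidden variables $u_M$ and $u_S$, whose children are $M$ and $S$, and adding all arrows from $M$ to $S$. Delete $u_S$ if it is redundant. Then $\mathcal G'$ is equivalent to $\mathcal G$, has fewer confounded pairs, and has no new crossing or knot.*

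*Proof. Acyclicity.* A new cycle would contain a directed path of $\mathcal G$ from some $b\in S$ to some $a\in M$. The last vertex before $a$ on this path is also a parent of $b$, which gives a cycle in $\mathcal G$.

*From $\mathcal G'$ to $\mathcal G$.* Store $u_M$ and $u_S$ on $u$. Each variable of $S$ can compute $Y_M$, so it does not need the new arrows.

*From $\mathcal G$ to $\mathcal G'$.* For an observed configuration $y$, let $E_y$ be the event that the mechanisms of $M$ return $y_M$ when their observed parents are set according to $y$. This is an event about $u$ alone. It depends on $y$ only through $M$ and the observed parents of $M$, all of which are parents of every member of $S$ in $\mathcal G'$.

For each configuration of those variables, independently draw a value from the law of $u$ given $E_y$, choosing arbitrarily if $E_y$ is null. Store these draws on $u_S$. Give $u_M$ the law of $u$. In place of $u$, the variables of $M$ use $u_M$, and those of $S$ use the draw indexed by the configuration they see.

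In any model, the probability of $y$ is the probability that every mechanism returns its coordinate of $y$ when its observed parents are set according to $y$. In both of our models this is $\Pr(E_y)$ times the probability that the mechanisms outside $M$ do so, with $u$ drawn from its law given $E_y$. The tables agree.

*Patterns.* The confounded sets of $\mathcal G'$ are the subsets of $M$ and the confounded sets of $\mathcal G$ that avoid $M$. So there are fewer confounded pairs. Inside $M$ there is no knot, and shadowing is unchanged.

Let $a,b\notin M$, and suppose that in $\mathcal G'$ some parent of $a$ is not a parent of $b$. If its arrow to $a$ is old, the same holds in $\mathcal G$. If the arrow is new, then $a\in S$ and $b\notin S$, so in $\mathcal G$ the variable $u$ is a parent of $a$ and not of $b$. Every crossing or knot of $\mathcal G'$ is therefore one of $\mathcal G$. ∎

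**Lemma 3 (Diagrams without knots).** *A diagram with no knot is equivalent to one in which every observed variable has exactly one hidden parent. A diagram with no crossing is equivalent to one with no confounded pair.*

*Proof.* Suppose that there is no knot and that some variable has two hidden parents. Choose hidden $u\ne v$ for which $S=\mathrm{ch}(u)\cap\mathrm{ch}(v)$ is as large as possible.

For $a\in\mathrm{ch}(u)\setminus S$, maximality shows that $u$ is the only common hidden parent of $S\cup\{a\}$. Hence $S\cup\{a,c\}$ is not confounded for any $c\in\mathrm{ch}(v)\setminus S$. As there is no knot, $S$ shadows all of $\mathrm{ch}(u)\setminus S$ or all of $\mathrm{ch}(v)\setminus S$.

By symmetry assume the former, and put $M=\mathrm{ch}(u)\setminus S$. This set is nonempty by the normal form. A hidden parent of $a\in M$ is a parent of all of $S\cup\{a\}$, so it is $u$. Lemma 2 applies. Repeating the step proves the first claim, since the number of confounded pairs decreases.

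If there is no crossing, there is no knot, and the diagram obtained above still has no crossing. The children of each hidden variable then have nested parent sets. If there are at least two children, apply Lemma 2 with $M$ consisting of a child whose parent set is smallest. Repeat until no confounded pair remains. ∎

**Lemma 4 (One hidden parent).** *If every observed variable has exactly one hidden parent, then $\mathrm{Compat}(\mathcal G)\in\mathrm{NP}$.*

*Proof.* We use response functions (Balke and Pearl, 1994) and the factorization over components (Tian and Pearl, 2002). Number the observed variables $1,\dots,n$ in topological order. A model is described by one arbitrary law $q_K$ for each component $K$. It is a law on tuples $(r_a)_{a\in K}$, where $r_a$ maps values of the observed parents of $a$ to a value of $a$.

Let $Q_{K,k}(y)$ be the $q_K$-probability that $r_a$, evaluated at $y$, returns $y_a$ for all $a\in K$ with $a\le k$. The model gives $y_{\le k}$ the probability $\prod_KQ_{K,k}(y)$. By induction on $k$, it generates $P$ if and only if
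$$Q_{K,k}(y)=P(y_k\mid y_{<k})\,Q_{K,k-1}(y)\qquad\text{whenever }k\in K\text{ and }P(y_{<k})>0.$$

These are at most $nN$ linear equations in each $q_K$. If they have a probability solution, they have one supported on at most $nN+1$ tuples. Each tuple has polynomial size. The supports form a certificate, which is checked by linear programming. ∎

### A.3 Products of moments

Let $\Gamma=\{\pm1\}^3$, a group under coordinatewise multiplication. A *character* is a product of some of the coordinates $s_1,s_2,s_3$. Seven characters are nonconstant. For a law $\mu$ on $\Gamma$, write $\mu(\chi)$ for the mean of $\chi$.

A *moment system* is a simple bipartite graph with sides $L,R$ and edge set $E$. Each edge $ij$, with $i\in L$ and $j\in R$, carries nonconstant characters $\chi_{ij},\chi_{ji}$ and a rational target $d_{ij}\in[-1,1]$. A *solution* assigns a law $\mu_w$ on $\Gamma$ to each vertex $w$ so that
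$$\mu_i(\chi_{ij})\,\mu_j(\chi_{ji})=d_{ij}\qquad\text{for all }ij\in E.\tag{1}$$

**Lemma 5 (Moment systems).** *Solvability of moment systems is $\exists\mathbb R$-hard, with targets from a fixed finite set.*

*Proof. Normal form.* Start from a system as in the Fact of Section 2.2. For each variable $x$, add unknowns $x'$ and $x''$ with equations
$$x'=x+1,\qquad x''=7/2-x.$$
Require every unknown to have absolute value in $[1/3,3]$. These bounds on $x,x',x''$ hold exactly when $x\in[1/2,2]$. Replace each equation $xy=1$ by the equivalent equation $1/x'+1/y'=1$.

Collect repeated terms, pad with zero multiples of $1$, and divide by $18$. Every equation becomes
$$a_1t_1+a_2t_2+a_3t_3=0,\qquad |a_1|+|a_2|+|a_3|\le1/3,$$
with coefficients from a fixed finite set. In a *direct* equation, each $t_k$ is $1$ or an unknown. In a *reciprocal* equation, each $t_k$ is $1$ or the reciprocal of an unknown. No unknown occurs twice in one equation.

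In the graph below, each end of an edge carries the character $s_1$ unless stated otherwise.

*Units.* Put seven *unit* vertices on each side, and join all opposite pairs with target $1$. In a solution, their means of $s_1$ equal one common sign $\sigma$.

Add a vertex in $L$ joined to three units of $R$ with target $1$, using the characters $s_1,s_2,s_1s_2$ at its own end. At that vertex $s_1=s_2=s_1s_2=\sigma$ almost surely, so $\sigma=1$. Point masses at $(1,1,1)$ satisfy all these edges.

*Unknowns.* For each unknown $x$, add vertices $\ell_x\in L$ and $r_x\in R$, joined with target $1/9$. This edge is satisfied exactly when their means of $s_1$ are $x/3$ and $1/(3x)$ for some real $x$ with $1/3\le|x|\le3$.

*Equations.* Add a vertex in $L$ for each direct equation, and a vertex in $R$ for each reciprocal equation. Give it one edge for each nonconstant character at its own end:

- Join $s_1s_2$, $s_1s_3$ and $s_2s_3$ to units, with target $-1/3$.
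- Join $s_1s_2s_3$ to a unit, with target $0$.
- If $t_k=1$, join $s_k$ to a unit, with target $a_k$.
- If $t_k=x$, join $s_k$ to $r_x$. If $t_k=1/x$, join it to $\ell_x$. In both cases the target is $a_k/3$.

Use distinct units, so that the graph is simple. These edges require a law with pair moments $-1/3$, triple moment $0$, and first moments $\xi_k=a_kt_k$. We claim that such a law exists if and only if $\xi_1+\xi_2+\xi_3=0$.

Under such a law, $(s_1+s_2+s_3)^2$ has mean $1$, so the three signs are almost surely not all equal. Then $s_1+s_2+s_3=-s_1s_2s_3$. Taking means gives $\sum_k\xi_k=0$.

Conversely, suppose that $\sum_k\xi_k=0$, and set
$$\mu(s)=\frac18\Big(1-\frac{s_1s_2+s_1s_3+s_2s_3}{3}+\xi_1s_1+\xi_2s_2+\xi_3s_3\Big).$$
This has total mass one and the required moments. It vanishes at $\pm(1,1,1)$. Elsewhere it is at least $(4/3-1)/8$, because $\sum_k|\xi_k|\le1$.

The moment system is therefore solvable exactly when the original system is. ∎

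### A.4 A table that reveals only the products

Fix a moment system. For $i\in L$ and $j\in R$ with $ij\notin E$, put $\chi_{ij}=\chi_{ji}=1$ and $d_{ij}=1$. Define a law $T$ on tuples $(X,Z,A,B,C)$ as follows.

1. Draw $X,Z\in\{1,2,3\}$, $I\in L$ and $J\in R$, independently and uniformly. Let $k$ be the least index in $\{1,2,3\}\setminus\{X,Z\}$.
2. For the two indices $l\ne k$, draw independent uniform $\alpha_l,\gamma_l\in\Gamma$, and set $\beta_l=\chi_{IJ}(\alpha_l)\chi_{JI}(\gamma_l)$.
3. Draw a sign $\tau$ with conditional mean $d_{IJ}$ given all earlier draws, and set $\beta_k=\tau\prod_{l\ne k}\beta_l$.
4. Set $A=(I,\alpha_X)$, $B=(I,J,\beta_1,\beta_2,\beta_3)$ and $C=(J,\gamma_Z)$.

The law $T$ is computable in polynomial time from the system alone.

**Lemma 6 (Sharing).**

*(a) If the system is solvable, there are independent $X,Z,U,V$ and functions $A=f(X,U)$, $B=h(U,V)$, $C=g(Z,V)$ that generate $T$.*

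*(b) Suppose that $T$ is generated from independent finite $U,V,W$ by functions*
$$(X,Z)=e(W),\qquad A=f(U,W),\qquad B=h(U,V),\qquad C=g(V,W).$$
*Then the system is solvable.*

*Proof. (a)* Draw $I$ uniformly and $s\sim\mu_I$. Draw shares $(\alpha_1,\alpha_2,\alpha_3)$ uniformly among the triples in $\Gamma^3$ with product $s$. Put $U=(I,\alpha_1,\alpha_2,\alpha_3)$. Define $V=(J,\gamma_1,\gamma_2,\gamma_3)$ in the same way from $t\sim\mu_J$, and let $X,Z$ be uniform. Set $\beta_l=\chi_{IJ}(\alpha_l)\chi_{JI}(\gamma_l)$ for all three indices, and define $A,B,C$ as in step 4.

Condition on $X,Z,I,J$. The four shares with index different from $k$ are independent and uniform, and are jointly independent of $(s,t)$. The product
$$\beta_1\beta_2\beta_3=\chi_{IJ}(s)\chi_{JI}(t)$$
is therefore independent of those shares. It has mean $d_{IJ}$ by (1). This is the description of $T$.

*(b)* For each $l\in\{1,2,3\}$, fix a value $w_l$ with $e(w_l)=(l,l)$, and write
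$$f(U,w_l)=(I_l(U),\alpha_l(U)),\qquad g(V,w_l)=(J_l(V),\gamma_l(V)).$$
For all values of $U$ and $V$, the outcome at $w_l$ lies in the support of $T$. The value of $B=(I,J,\beta_1,\beta_2,\beta_3)$ does not depend on $W$. Hence, for all three indices at once,
$$I=I_l(U),\qquad J=J_l(V),\qquad \beta_l=\chi_{IJ}(\alpha_l(U))\,\chi_{JI}(\gamma_l(V)).$$

Put $s=\prod_l\alpha_l(U)$ and $t=\prod_l\gamma_l(V)$. Then $\beta_1\beta_2\beta_3=\chi_{IJ}(s)\chi_{JI}(t)$, and $(I,s)$ is independent of $(J,t)$. Let $\mu_i$ be the law of $s$ given $I=i$, and $\mu_j$ the law of $t$ given $J=j$. We obtain
$$\mu_i(\chi_{ij})\,\mu_j(\chi_{ji})=\mathbb E[\beta_1\beta_2\beta_3\mid I=i,J=j]=d_{ij}.\qquad∎$$

### A.5 Placing a table on a diagram

An observed variable *reports* a quantity if that quantity is one coordinate of its value. For a vertex $p$, put $\mathrm{rep}(p)=\mathrm{ch}(p)$ if $p$ is hidden, and $\mathrm{rep}(p)=\{p\}$ if $p$ is observed.

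Part (b) of the next lemma is the agreement argument in Bellot (2026, Lemma 3). Fritz (2012) used perfectly correlated outputs to turn hidden variables into settings.

**Lemma 7 (Sources).** *Let $K$ be a component of a lateral diagram, and let $p,q$ be parents of variables in $K$, possibly with $p=q$. Consider a table in which the variables of $\mathrm{rep}(p)$ report $X$, those of $\mathrm{rep}(q)$ report $Z$, and $X,Z$ are independent. Suppose that variables outside $K$ report nothing else, and are constant if they report neither.*

*Call $p$, $q$ and the hidden parents of $K$ the sources. In any finite model of the table:*

*(a) The sources are independent, and each variable of $K$ is a function of the sources among its parents.*

*(b) A quantity reported by every variable of a nonempty set $S\subseteq K$ is a function of the sources that are parents of all of $S$.*

*(c) $X$ is a function of the values of $p$ and $q$, and of $p$ alone if $\mathrm{ch}(p)\not\subseteq\mathrm{ch}(q)$. The symmetric statement holds for $Z$.*

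*Proof. (a)* By laterality, an observed parent of $K$ lies outside $K$ and has no ancestor in $K$. The observed sources are therefore jointly independent of the hidden parents of $K$. If there are two observed sources, their values are $X$ and $Z$, which are independent. All other observed parents of $K$ are constant.

*(b)* By (a), every combination of source values has positive probability, so the copies agree at every combination. If a source is not a parent of some $b\in S$, changing it leaves the copy at $b$ unchanged. It therefore leaves the common value unchanged.

*(c)* This is immediate if $p$ is observed. Otherwise apply (b) to $\mathrm{ch}(p)$. By the normal form, no other hidden variable is a parent of this whole set. ∎

### A.6 Classification

*Proof of Theorem 1.*

*Step 1: membership.* Lemma 1 gives membership in $\exists\mathbb R$. With no knot, Lemmas 3 and 4 give membership in NP. With no crossing, Lemma 3 gives an equivalent Bayesian network, whose factorization can be checked in polynomial time. None of this uses laterality.

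*Step 2: a knot is $\exists\mathbb R$-hard.* Let $(a,S,c)$ be a knot, in component $K$. Choose a parent $p$ of $a$ and a parent $q$ of $c$, neither of which is a parent of all of $S$. Given a moment system, draw $(X,Z,A,B,C)$ from $T$ and assign reports as follows.

| Variables | $\mathrm{rep}(p)$ | $\mathrm{rep}(q)$ | $a$ | $S$ | $c$ |
|---|---|---|---|---|---|
| Report | $X$ | $Z$ | $A$ | $B$ | $C$ |

A variable in several of these sets reports the corresponding tuple. All remaining variables are constant. As the diagram is fixed, the resulting table has polynomial size.

Suppose that the system is solvable, and use Lemma 6(a). Store $U$ on a common hidden parent of $S\cup\{a\}$, and $V$ on one of $S\cup\{c\}$. Generate $X$ at $p$ and $Z$ at $q$ from fresh randomness. Every variable can then compute its report, so the table is compatible.

Conversely, take a finite model of the table and apply Lemma 7. Divide the sources into three independent groups:

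- $U$ consists of the sources that are parents of all of $S$ and of $a$.
- $V$ consists of the sources that are parents of all of $S$ but not of $a$.
- $W$ consists of the remaining sources, including $p$ and $q$.

Then $B$ is a function of $(U,V)$, $A$ is a function of $(U,W)$, and $(X,Z)$ is a function of $W$. The sources in $U$ are hidden, and $S\cup\{a,c\}$ is not confounded, so none of them is a parent of $c$. Thus $C$ is a function of $(V,W)$.

By Lemma 6(b), the system is solvable. Lemma 5 now gives hardness.

*Step 3: a crossing is NP-hard.* We reduce from 3-colouring, using the two-prover protocol of Crépeau et al. (2020) and Alikhani et al. (2021). Take a graph with no isolated vertices.

A *question* is an edge $ij$ together with a bit $k$. It asks for two labels $\ell_i^k,\ell_j^k\in\mathbb Z_3$. Draw two questions $X,Z$ independently and uniformly. Draw the distinct labels they ask for independently and uniformly, with one exception. If the questions name the same edge $ij$ and different bits, condition on
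$$\ell_i^0+\ell_i^1\ne\ell_j^0+\ell_j^1.\tag{2}$$

Let $\{a,b\}$ be a crossing. Choose a parent $p$ of $a$ that is not a parent of $b$, and a parent $q$ of $b$ that is not a parent of $a$. Let $\mathrm{rep}(p)$ report $X$ and $\mathrm{rep}(q)$ report $Z$. Let $a$ report the answer to $X$, and $b$ the answer to $Z$. Other variables are constant.

Given a proper colouring, permute its colours uniformly at random. Independently at each vertex, split the colour uniformly as $\ell_i^0+\ell_i^1$. Store all labels on a common hidden parent of $a$ and $b$.

A label asked for without its partner is uniform and independent of the other requested labels. Outside the exceptional case, both labels are requested for at most one vertex, whose colour is uniform. In the exceptional case, the two colours form a uniform pair of distinct colours. This model generates the table.

Conversely, take a finite model. By Lemma 7(c), $X$ depends on $p$ alone and $Z$ on $q$ alone. Fix all other sources. For each question, fix one value of $p$ and one value of $q$ that produce it. The answer of $a$ now depends only on $X$, and that of $b$ only on $Z$.

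Every pair of questions gives an outcome in the support. So $a$ and $b$ agree whenever they are asked for the same label, and each $\ell_i^k$ has a single value. By (2), the map $i\mapsto\ell_i^0+\ell_i^1$ is a proper colouring. ∎

## Appendix B. Three observed variables

### B.1 The instrument

**Lemma 8.** *Compatibility with the instrument is NP-complete.*

*Proof.* Membership is Lemma 4. Given a graph, let $Y_a$ be a uniform pair consisting of an edge $ij$ and one of three colours $k$. Given this pair, let $(Y_b,Y_c)$ be uniform on the four pairs consisting of an endpoint of $ij$ and a colour other than $k$.

If the graph is 3-colourable, let the confounder carry a proper colouring with uniformly permuted colours. Let $b$ choose uniformly an endpoint not coloured $k$, and let $c$ return its colour. The resulting conditional law is invariant under exchanging the endpoints and under exchanging the two remaining colours. It is therefore the required uniform law.

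Conversely, fix one value of the confounder in a finite model. Colour each vertex $i$ by the response of $c$ to $Y_b=i$. For every edge and every colour $k$, some endpoint is not coloured $k$. The colouring is proper. ∎

### B.2 Unrelated confounding

Here both $a$ and $c$ see $Y_b$, so the consistency test behind Lemma 6 does not constrain them. We use a tight inequality instead.

**Lemma 9.** *Compatibility with unrelated confounding is $\exists\mathbb R$-complete, even with binary $b$.*

*Proof.* Membership is Lemma 1. Take a moment system from Lemma 5, number its vertices $1,\dots,n$, and put $H=5|E|$.

*The grid.* For each $i\in L$, create eight rows $(i,s)$, $s\in\Gamma$, of weight $1$, and one column $i$ of weight $Hi$. For each $j\in R$, create eight columns $(j,t)$, $t\in\Gamma$, of weight $1$, and one row $j$ of weight $Hj$.

The *area* of a cell is the product of its two weights. The rows and columns created for a vertex $w$ form its *block*, which has area $8Hw$.

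Mark every cell of every block. For each edge $ij$, also mark the cells $((i,s),(j,t))$ with $\chi_{ij}(s)=\chi_{ji}(t)$. These additional cells have total area $32|E|<8H$.

Finally add a row $*$ whose weight is the total weight of the other rows, and likewise a column $*$. Their cells are unmarked. Let $\rho$ and $\sigma$ be the normalized row and column weights, so that $\rho(*)=\sigma(*)=1/2$. Let $\kappa$ be the reciprocal of the total area.

*The table.* For a row $r$ and a column $e$, set $P(r,0,e)=\rho(r)\sigma(e)$ if the cell is unmarked, and $P(r,0,e)=0$ otherwise.

When $Y_b=1$, the other two variables report *labels*. A vertex $i\in L$ has row labels $i^+,i^-$ and a column label $i^\circ$. A vertex $j\in R$ has a row label $j^\circ$ and column labels $j^+,j^-$. Set $P(\cdot,1,\cdot)=\kappa D$, where
$$D(i^+,i^\circ)=Hi,\quad D(i^-,i^\circ)=7Hi,\quad D(j^\circ,j^+)=Hj,\quad D(j^\circ,j^-)=7Hj.$$
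For each edge $ij$, with $\theta=(1+d_{ij})/2$, set
$$D(i^+,j^+)=\theta,\quad D(i^+,j^-)=D(i^-,j^+)=4-\theta,\quad D(i^-,j^-)=24+\theta.$$
All other entries vanish. The entries of $D$ sum to the marked area, so $P$ is a probability table.

*A solution gives a model.* The first hidden variable draws a row from $\rho$ and labels it. Row $(i,s)$ gets $i^+$ with probability $\mu_i(s)$, and $i^-$ otherwise. Row $j$ gets $j^\circ$, and row $*$ gets any label. The second hidden variable does the same for columns.

Let $Y_b=1$ exactly when the selected cell is marked. The variables $a,c$ report the row and column if $Y_b=0$, and their labels otherwise.

The entries with $Y_b=0$ and the block entries of $D$ are correct by construction. Equation (1) gives $D(i^+,j^+)=\theta$. The other entries follow because, within an edge, each row and each column has four marked cells.

*A model recovers the grid.* Take any model of $P$. Let $A_0,A_1$ and $C_0,C_1$ be the responses of $a$ and $c$ to the two values of $b$. The pair $(A_0,A_1)$ is independent of $(C_0,C_1)$.

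Put $x=\Pr(A_0=*)$ and $y=\Pr(C_0=*)$. The table gives
$$x(1-y)\ge\tfrac14,\qquad(1-x)y\ge\tfrac14.$$
Multiplying yields $x(1-x)\,y(1-y)\ge1/16$, so $x=y=1/2$. For every row $r$ we then have
$$\rho(r)/2=P(r,0,*)\le\Pr(A_0=r)/2.$$
Hence $A_0$ has law $\rho$. Likewise $C_0$ has law $\sigma$. Comparing with $P(\cdot,0,\cdot)$ shows that $Y_b=1$ exactly when $(A_0,C_0)$ is marked.

Let $\lambda(r,l)$ be the weight of row $r$ multiplied by $\Pr(A_1=l\mid A_0=r)$. Define $\nu(e,l')$ similarly for columns. A row or column *carries* a label if this quantity is positive. Independence gives
$$D(l,l')=\sum_{(r,e)\text{ marked}}\lambda(r,l)\,\nu(e,l').\tag{3}$$

*Each vertex occupies its own block.* Say that a vertex $w$ *occupies* a block if some row and some column of that block carry labels of $w$. The entries of $D$ with both labels belonging to $w$ sum to $8Hw>32|E|$. By (3), $w$ occupies some block.

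Two vertices cannot occupy the same block. Otherwise $D$ would be positive between the row labels of each and the column labels of the other. For distinct vertices, this happens only from $L$ to $R$.

Each vertex $w$ therefore occupies exactly one block $\pi(w)$, and $\pi$ is a permutation. By (3),
$$8Hw\le8H\pi(w)+32|E|.$$
Thus $w\le\pi(w)$ for every $w$, and $\pi$ is the identity.

*The labels give a solution.* Fix $i\in L$. Column $i$ carries $i^\circ$, and $D(l,i^\circ)=0$ unless $l\in\{i^+,i^-\}$. So the rows $(i,s)$ carry only these two labels.

Each of these eight rows has marked area $g_i=Hi+4\deg(i)$. The entries of $D$ with row label $i^+$ sum to $g_i$, and those with row label $i^-$ sum to $7g_i$. The eight rows exhaust this total, so no other row with a marked cell carries either label.

It follows that $\mu_i(s)=\lambda((i,s),i^+)$ sums to one over $s$. Symmetrically, $\mu_j(t)=\nu((j,t),j^+)$ is a law, and no other column with a marked cell carries $j^+$. For each edge, (3) now reads
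$$\frac{1+d_{ij}}2=\sum_{\chi_{ij}(s)=\chi_{ji}(t)}\mu_i(s)\mu_j(t)=\frac{1+\mu_i(\chi_{ij})\mu_j(\chi_{ji})}{2}.$$
This is (1). ∎

### B.3 Classification and likelihood

*Proof of Theorem 2.* The equivalence classes on three variables are known (Evans, 2016; Ansanelli et al., 2025). We include the short case analysis.

If all three variables are confounded together, every table is compatible. The same holds if $\{a,b\}$ and $\{b,c\}$ are confounded and an arrow joins $a$ and $c$, by the construction in Section 4.4. Among the remaining diagrams, the only one with three confounded pairs is the triangle. Theorem 1 applies to it.

Suppose that exactly $\{a,b\}$ and $\{b,c\}$ are confounded, with no arrow between $a$ and $c$. If $b$ is a parent of both, Lemma 9 applies. Otherwise one of $a,c$ has no observed parent, and Lemma 2 removes its confounded pair.

Finally, suppose that at most one pair is confounded. With no crossing, the problem is in P. If $\{b,c\}$ is a crossing, acyclicity forces $a\to b\to c$ with no arrow between $a$ and $c$, up to exchanging $b$ and $c$. This is the instrument, and Lemma 8 applies. ∎

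*Proof of Corollary 2.* For membership, use the parameters of Lemma 1 and impose the likelihood inequality.

The targets in Lemma 5 come from a fixed finite set. The tables built in Step 2 of Appendix A.6 and in Lemma 9 therefore have a common denominator $m$ of polynomial magnitude. List each configuration $y$ exactly $mP(y)$ times, and take the threshold
$$\prod_{y:\,P(y)>0}P(y)^{mP(y)},$$
which has $O(m\log m)$ bits. By Gibbs' inequality, a model reaches this threshold if and only if its table is $P$. ∎

## Appendix C. Related work

**Tests of compatibility.** Fritz (2012) identified the networks on paths of four and five vertices with the Bell and bilocal diagrams. Navascués and Wolfe (2020) gave a hierarchy of linear programs that converges to the compatible set. Lauand et al. (2023) studied unrelated confounding by quadratic programming. Sachs et al. (2026) derived complete constraints for components with one hidden cause. Boushehrian et al. (2026) proved lower bounds on the size of analytical descriptions of the instrumental model.

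Our upper bounds use established tools: finite models, response functions and the splitting rule of Evans (2016). NP-hardness of the Bell diagram is also known. The main new results are the $\exists\mathbb R$ lower bounds and the matching criterion. Splitting can fail to separate the hidden variables only in the presence of a knot, and every knot in a lateral diagram is hard.

**The existential theory of the reals in learning and causality.** Nonnegative matrix factorization (Shitov, 2016) and neural network training (Abrahamsen et al., 2021) are $\exists\mathbb R$-complete. In those problems the input limits the rank or fixes the architecture. Here the hidden state spaces and the mechanisms are unrestricted, and the hardness comes from the independence of the hidden causes.

Mossé et al. (2024) and Bläser et al. (2025) classified satisfiability problems for probabilistic and causal languages, the latter also with a prescribed graph. Their inputs are formulas over a growing set of variables, which may leave most probabilities unspecified. In Theorems 1 and 2 the diagram is fixed and the input specifies every observed probability.
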